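# Onsager reaction and the rotation speed of weakly frustrated oscillator networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rotation speed of the retrieval state in large networks of phase oscillators with a phase lag and weak frustration. The frustrating part of the coupling may be deterministic, non-reciprocal and non-normal. We assume that it is bounded, delocalized, independent of the retrieved pattern and below a stability threshold, and that its mean-square strength $\varepsilon^2$ is small. If the natural frequencies and initial phase errors lie in a fixed narrow interval, we prove that the network reaches a rigidly rotating state in time $O(\varepsilon^{-2})$, up to a mean-square error $e^{-c/\varepsilon^2}$. Its local field consists of a signal, a Gaussian noise and an Onsager reaction term. The reaction is the $R$-transform of the coupling, and its only effect is to add its imaginary part to the rotation speed. For diluted Hebbian and Gaussian couplings the state persists up to time $e^{c/\varepsilon^2}$. In this regime, this proves the prediction of Aonishi, Kurata and Okada that symmetric and asymmetric dilution differ only in rotation speed. For identical oscillators, the effect of weak frustration changes sign at lag $\pi/6$ in the undiluted Hebbian model and at $\pi/4$ in the symmetric Gaussian model.

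## I. Introduction

Synchronized oscillators need not rotate at their mean natural frequency. For uniform coupling, Sakaguchi and Kuramoto [1] computed the shift caused by a phase lag. Frustrated coupling supplies a second mechanism. Each oscillator perturbs the network and receives part of the perturbation back, as an Onsager reaction term (ORT). In a planar magnet at zero temperature this term exerts no torque. Out of equilibrium it can.

Aonishi, Kurata and Okada [2] proposed to observe this torque in oscillator associative memories. They predicted that symmetric and asymmetric dilution produce the same macroscopic state, rotating at speeds that differ by the difference of the ORTs. They used the heuristic self-consistent signal-to-noise analysis (SCSNA) [3] and assumed that a steady state is reached. They noted that asymmetric interactions lacked a rigorous theory and that the ORT itself was disputed [4]. Later work on disordered oscillators has used dynamical mean-field calculations and simulation [5]. We know of no proof of the prediction.

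We first give order parameter equations for a large class of couplings, with no symmetry or independence of entries required. The coupling enters through two functions. One determines the phase pattern. The other, the $R$-transform of free probability, is the ORT. For symmetric equilibrium models, the link between the ORT and the $R$-transform is due to Parisi and Potters and to Opper and Winther [6]. Memory terms generated by directed cycles occur in non-rigorous theories of rate networks [7].

We then prove that, for weak frustration, the dynamics reaches the state described by these equations with an exponentially small error. The equations therefore hold to every order in the frustration. For the models of Ref. [2] the state lasts for an exponentially long time.

The proof borrows Bolthausen's conditioning method [8], divergence-free message passing [9], and the graph-sum approach to universality [10]. The universality theorems for message passing in Ref. [10] concern finitely many steps with real symmetric or rectangular matrices, so we prove the version we need. The main difficulty is dynamical. There is no energy function, and a Gaussian field is too weak to lock some oscillators, so the flow cannot be assumed to contract. We must show that these oscillators do not unlock the others.

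## II. Phase equation

Fix a lag $|\beta|<\pi/2$ and put $\kappa=\cos\beta$. We study

$$
\dot\phi_i=\omega_i+\operatorname{Im}\Big(e^{i\beta}\sum_{j=1}^N K_{ij}e^{i(\phi_j-\phi_i)}\Big),\qquad K=\frac{\xi\xi^*}{N}+W+E. \tag{1}
$$

The pattern $\xi_i=e^{i\theta_i}$ has independent uniform phases. The frustration $W$ is independent of $\xi$. The matrix $E$ is arbitrary, with operator norm tending to zero in probability.

Initially $\phi_i(0)=\theta_i+x_i^0$. The pairs $(\omega_i,x_i^0)$ are i.i.d., with a law not depending on $N$, and are independent of $(\xi,W)$. For a constant $\sigma$ fixed below, the *outliers* form the set

$$
O=\{i:|\omega_i|>\sigma\text{ or }|x_i^0|>\sigma\},\qquad p=\mathbb P(i\in O).
$$

Put $B=e^{i\beta}W$ and $A_{ij}=\bar\xi_iB_{ij}\xi_j$. For vectors we write

$$
\langle y\rangle=\frac1N\sum_i y_i,\qquad \|y\|^2=\langle|y|^2\rangle,\qquad \|y\|_J^2=\frac1N\sum_{i\in J}|y_i|^2,
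$$

and $|y|_2$ for the Euclidean norm. Functions act on vectors entrywise. For matrices, $\|\cdot\|$ is the operator norm and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. "With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

## III. Frustrated coupled oscillator systems

We call $W=W_N$ *delocalized* if, for every word $w$ in $W$ and $W^*$, there is a number $\mu(w)$ such that

$$
\frac1N\sum_{i,j}\big|w_{ij}-\mu(w)\delta_{ij}\big|^4\to0. \tag{2}
$$

We also assume, for constants $L$ and $0<b<2\kappa$, that

$$
\|W\|\le L,\qquad \tfrac12(B+B^*)\le b,\qquad \operatorname{tr}W\to0,\qquad \operatorname{tr}WW^*\to\varepsilon^2>0. \tag{3}
$$

For random $W$, limits are in probability and inequalities hold w.h.p. We take $\varepsilon$ small, but $\|W\|$ need not be small.

For $\operatorname{Re}\lambda>b$ let

$$
G(\lambda)=\lim\operatorname{tr}(\lambda-B)^{-1},\qquad H(\lambda)=\lim\operatorname{tr}(\lambda-B)^{-1}(\bar\lambda-B^*)^{-1}.
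$$

For small $\varepsilon$ and $\chi$ near $1/(2\kappa)$, there is a unique $\lambda$ near $2\kappa$ with $G(\lambda)=\chi$ (Appendix, part 1). Define

$$
R(\chi)=\lambda-\frac1\chi,\qquad V(\chi)=\frac1{|\chi|^2}-\frac1{H(\lambda)}. \tag{4}
$$

The following two families contain the models of Ref. [2].

*Diluted Hebbian model.* Let $\Xi$ be an $N\times\lfloor\alpha N\rfloor$ matrix of independent uniform points of the unit circle. Let $c_{ij}\in\{0,1\}$ have mean $d\in(0,1]$. The pairs $(c_{ij},c_{ji})$ are independent of each other and of the patterns, with covariance $\tau d(1-d)$. Symmetric dilution is $\tau=1$ and asymmetric dilution is $\tau=0$. Set $K_{ii}=0$ and

$$
K_{ij}=\frac{c_{ij}}{dN}(\xi\xi^*+\Xi\Xi^*)_{ij}.
$$

This has the form (1), with $W$ the part containing $\Xi$ and $\|E\|=O(N^{-1/2})$. Put $\alpha'=\alpha(1-d)/d$.

*Gaussian model.* Let

$$
W=\varepsilon\Big(\sqrt{\tfrac{1+\tau}2}\,\mathsf H_1+i\sqrt{\tfrac{1-\tau}2}\,\mathsf H_2\Big),\qquad |\tau|\le1,
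$$

with independent GUE matrices of entry variance $1/N$. Put $\alpha=0$ and $\alpha'=\varepsilon^2$.

**Proposition.** *When $\varepsilon^2=\alpha+\alpha'$ is small, both models satisfy (2) and (3) with $L=2$ and $b=3\kappa/2$. With $u=e^{i\beta}\chi$,*

$$
R(\chi)=e^{i\beta}\Big(\frac{\alpha u}{1-u}+\tau\alpha'u\Big),\qquad V(\chi)=\frac{\alpha}{|1-u|^2}+\alpha'. \tag{5}
$$

There are also deterministic examples. For primes $N\equiv1\pmod k$, let $W$ be the circulant whose eigenvalues are $\varepsilon$ times the values of a multiplicative character of order $k\ge2$. The Gauss sum bound gives (2), and (4) gives $R=\varepsilon^ke^{ik\beta}\lambda^{1-k}$. Here the reaction travels around directed cycles of length $k$.

## IV. Order parameter equations

An oscillator with detuning $\Delta$ in a constant field $h$ has mean output [1]

$$
X(h,\Delta)=\frac1{\bar h}\begin{cases}i\Delta+\sqrt{|h|^2-\Delta^2},&|\Delta|\le|h|,\\ i\Delta-i\operatorname{sgn}(\Delta)\sqrt{\Delta^2-|h|^2},&|\Delta|>|h|.\end{cases}
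$$

We set $X(0,\Delta)=0$, so that $|X|\le1$ everywhere. Let $\zeta$ be a circular complex Gaussian with $\mathbb E|\zeta|^2=1$, independent of $\omega$. The equations for $(m,\tilde\Omega,\chi)\in\mathbb R^2\times\mathbb C$ are

$$
\begin{aligned}
m&=\mathbb E\,X(e^{i\beta}m+\rho\zeta,\ \omega-\tilde\Omega),\\
\chi&=\rho^{-1}\,\mathbb E\,\bar\zeta\,X(e^{i\beta}m+\rho\zeta,\ \omega-\tilde\Omega),\qquad \rho=\sqrt{V(\chi)}.
\end{aligned} \tag{6}
$$

They do not involve $R$. The rotation speed is

$$
\Omega=\tilde\Omega+\operatorname{Im}R(\chi). \tag{7}
$$

**Theorem.** *Given $\beta,L,b$, there are constants $\sigma,\varepsilon_0,c,C>0$ and a closed ball $\mathcal U$ centered at $(1,\sin\beta,1/(2\kappa))$ with the following property. Assume (2), (3), $\varepsilon\le\varepsilon_0$ and $p\le\varepsilon^2$, and put*

$$
\delta=p+e^{-1/\varepsilon^2}.
$$

*(a) Equations (6) have a solution in $\mathcal U$. For each such solution there are a random vector $z\in\mathbb C^N$ and a phase $\Theta(t)$ as follows. The empirical law of $(\omega_i,z_i)$ converges in probability to the law of $(\omega,\rho\zeta)$. With $s_i=e^{i(\phi_i-\theta_i-\Theta)}$, w.h.p.,*

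$$
\big\|s-X(e^{i\beta}m+z,\omega-\tilde\Omega)\big\|+\big\|As-z-R(\chi)s\big\|+\big\|\dot\phi-\Omega\big\|_{O^c}\le C\big(e^{-ct}+\delta^c\big) \tag{8}
$$

*for all $0\le t\le c\log(1/\delta)$.*

*(b) In the diluted Hebbian and Gaussian models, (8) holds w.h.p. for all $0\le t\le\delta^{-c}$. Here the constants may also depend on $d$.*

The three terms of (8) identify the phase pattern, the ORT in the local field, and the rotation speed. The width $\sigma$ does not shrink with $\varepsilon$. Without outliers the final error is $O(e^{-c/\varepsilon^2})$. Centered Gaussian frequencies of small variance $\varsigma^2$ contribute at most $2e^{-\sigma^2/2\varsigma^2}$ to $p$.

Inserting (5) into (6) and (7) gives the SCSNA equations of Ref. [2]. Their susceptibility is $u$, their reaction coefficient is $R(\chi)$, and their noise variance per real component is $V/2$. As observed there, these equations contain Cook's replica equations [11] and the theory of Ref. [1].

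## V. Acceleration (deceleration) effect

### A. Symmetric and asymmetric dilution

**Corollary 1.** *Under the hypotheses of the Theorem, compare the Hebbian models with $\tau=1$ and $\tau=0$. For $\log(1/\delta)\le t\le\delta^{-c}$, their overlaps and their distributions of relative phases agree w.h.p. up to $O(\delta^c)$. Their rotation speeds differ by*

$$
\Omega_{\rm sym}-\Omega_{\rm asym}=\frac{\alpha(1-d)}d\,\operatorname{Re}\chi\,\sin2\beta+O(\delta^c).
$$

*Proof.* By (5), $V$ does not depend on $\tau$, so one solution of (6) serves both models in (8). The speeds (7) differ by $\alpha'\operatorname{Im}(e^{2i\beta}\chi)$. By (11) and (12) below, $\operatorname{Im}\chi=O(\delta^c)$. ∎

### B. Reversal of the effect

**Corollary 2.** *For identical oscillators, $\omega_i=0$, the speed (7) in the two models is*

$$
\Omega=\sin\beta\Big[1+\alpha(1-4\sin^2\beta)+\alpha'\Big(\tau-\frac1{2\cos^2\beta}\Big)\Big]+O(\varepsilon^4).
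$$

*Proof.* On $\mathcal U$, the system (6) is now an $O(\varepsilon^2)$ perturbation of the nondegenerate system (13) below. Its solutions are therefore within $O(\varepsilon^2)$ of the center. There $\partial_h\partial_{\bar h}X=-e^{i\beta}/(4\kappa^3)$, so the first equation becomes

$$
(m-1)+\frac i\kappa\Big(\frac{\tilde\Omega}m-\sin\beta\Big)=-\frac{Ve^{i\beta}}{4\kappa^3}+O(\varepsilon^4).
$$

Hence $\tilde\Omega=\sin\beta\,(1-V/(2\kappa^2))+O(\varepsilon^4)$. At $\chi=1/(2\kappa)$ we have $1-u=\bar u$, so $V=4\kappa^2\alpha+\alpha'$ and $\operatorname{Im}R=\alpha\sin3\beta+\tau\alpha'\sin\beta$. ∎

Take $\beta>0$. A small load accelerates the undiluted memory when $\beta<\pi/6$ and decelerates it when $\beta>\pi/6$. The acceleration seen in Ref. [2] was at $\beta=\pi/20$. For symmetric Gaussian coupling the change occurs at $\pi/4$. Weak Gaussian coupling with $\tau\le1/2$ always decelerates.

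### C. Fast oscillators

Reference [2] also predicts that the ORT translates the whole distribution of resultant frequencies. This fails for fast oscillators.

In the Gaussian model, let $\omega_i$ equal a large value $\omega_*$ with probability $p$ and zero otherwise, and let $x^0=0$. The block of $K$ on $O\times O$ has norm $O(\sqrt p)$ w.h.p. The other sites contribute $\operatorname{Im}(e^{-i\omega_*t}y(t))$ to $N^{-1}\sum_{i\in O}\dot\phi_i$, where $|y|,|\dot y|\le C$ because $\|\dot\phi-\omega\|\le\|K\|$. Integration by parts shows that the mean speed of the fast group over any interval of length at least one is

$$
\omega_*+O\Big(\sqrt p+\frac1{p\,\omega_*}\Big).
$$

For $p\ll\varepsilon^4$ and $\omega_*\gg1/(p\varepsilon^2)$, the shift $\operatorname{Im}R\approx\tau\varepsilon^2\sin\beta$ is absent. This is consistent with Ref. [4], where the reaction is tied to the time-averaged output.

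## VI. Conclusion

For weak delocalized frustration and a narrow frequency distribution, we have derived the ORT from the equations of motion. It equals $R(\chi)$ and acts on the locked oscillators only through their speed. Two couplings with the same $V$ retrieve the same phase pattern, and their speeds measure the difference of their values of $\operatorname{Im}R$.

We have not computed the constants, and the results do not reach the memory capacity or the glass phase. Persistence for exponentially long times is proved for the two random models only. The limit $t\to\infty$ at fixed $\varepsilon$ remains open.

## Appendix: Derivation of order parameter equations

Put $\gamma=(\kappa-b/2)/3$. We choose small constants in this order: a cutoff $r$, the radius of $\mathcal U$, then $\sigma$, then $\varepsilon_0$. A constant multiplying one of these does not depend on it or on the later ones. The constants $C,c$ may change from line to line and never depend on $\varepsilon,p,N,t$. In parts 1–5 we may take $W$ deterministic, by conditioning along almost surely convergent subsequences.

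### 1. The scalar equations

For $\operatorname{Re}\lambda>b$ and small $a>0$, we have $\|1-a(\lambda-B)\|<1$ uniformly in $N$. The resolvent is thus a uniform limit of polynomials in $B$, so $G$ and $H$ exist. The identity

$$
(\lambda-B)^{-1}=\lambda^{-1}+\lambda^{-2}B+\lambda^{-2}B(\lambda-B)^{-1}B
$$

gives $G=1/\lambda+O(\varepsilon^2)$ near $2\kappa$. By Rouché's theorem $\lambda(\chi)$ is well defined, and $R=O(\varepsilon^2)$. Set

$$
\Phi(B)=\chi^{-2}\big[(\lambda-B)^{-1}-\chi\big]=\big[1-\chi(B-R)\big]^{-1}(B-R). \tag{9}
$$

The first form gives $\operatorname{tr}\Phi\to0$ and $v:=\lim\operatorname{tr}\Phi\Phi^*=(H-|\chi|^2)/|\chi|^4$. The second gives $v\asymp\varepsilon^2$. Therefore

$$
V=v\,(1-|\chi|^2V),\qquad V\asymp\varepsilon^2. \tag{10}
$$

Let $(\hat\omega,\hat x^0)$ equal $(\omega,x^0)$ off $O$ and zero on $O$. Let $\Pi$ be the projection onto the disk $|z|\le\sigma$, and put

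$$
Y(z)=X(e^{i\beta}m+\Pi z,\ \hat\omega-\tilde\Omega).
$$

For parameters in $\mathcal U$, $Y$ is Lipschitz in $(z,\hat\omega)$, has modulus one and is close to $1$. At $z=\rho\zeta$ it equals the $X$ in (6) unless $|z|>\sigma$ or the site is an outlier. Since $p\le\varepsilon^2$,

$$
\mathbb E\,(1+|\zeta|/\rho)\,|X-Y|\le C(p+e^{-c/\varepsilon^2})/\varepsilon\le C\min(\varepsilon,\delta^c). \tag{11}
$$

Gaussian integration by parts and direct differentiation give

$$
\chi':=\rho^{-1}\mathbb E\,\bar\zeta Y=\mathbb E\,\partial_zY,\qquad
\partial_zY=\frac1{2\sqrt{|e^{i\beta}m+z|^2-(\hat\omega-\tilde\Omega)^2}}\quad(|z|<\sigma). \tag{12}
$$

On $\mathcal U$, (6) is thus a continuous $O(\sigma+\varepsilon)$ perturbation of

$$
m=e^{i(\beta-\arcsin(\tilde\Omega/m))},\qquad \chi=\frac1{2\sqrt{m^2-\tilde\Omega^2}}. \tag{13}
$$

The center of $\mathcal U$ solves (13), with invertible Jacobian. Brouwer's theorem gives a solution of (6) in $\mathcal U$. Fix any such solution.

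### 2. Reduction to a unitarily invariant coupling

The *Haar model* is $A=UBU^*$, with $U$ Haar distributed on the unitary group. Each entry of $UwU^*$ has mean $\delta_{ij}\operatorname{tr}w$ and fourth central moment $O(N^{-2})$. So this model satisfies (2) with the same $\mu$. Its law is unchanged by conjugation with $\operatorname{diag}\xi$.

Let $a_i$ denote the site data $(\omega_i,x_i^0)$ together with an extra independent copy $\zeta_i^0$ of $\zeta$. A *polynomial vector* is built from bounded functions of $a$ by linear combinations, entrywise products, conjugation and multiplication by $A$.

**Lemma 1.** *For each polynomial vector $P$, $\langle P\rangle$ converges in probability to a constant that depends on $W$ only through $\mu$.*

*Proof.* For a directed multigraph $\mathcal G$ with a matrix $X^e$ on each edge, let

$$
\mathcal S(\mathcal G)=\sum_{i:\,\text{vertices}\to[N]}\ \prod_{e=(k,l)}X^e_{i_ki_l}.
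$$

If $\mathcal G$ is connected and has no bridge, then $|\mathcal S|\le N\prod_e\|X^e\|$ [12]. With the label of one vertex fixed, the bound holds without the factor $N$. To see this, glue $n$ copies at that vertex, add a loop carrying the coordinate projection, take $n$th roots and let $n\to\infty$.

Call $\mathcal G$ balanced if in-degree equals out-degree at each vertex. Such a graph has no bridge. We claim that if $\mathcal G$ is connected, balanced and labeled by words in $B,B^*$, then $\mathcal S/N$ has a limit determined by $\mu$.

We induct on the number of edges, the edgeless case being trivial. Consider the last ear of an ear decomposition. If it has an interior vertex, summing over that vertex multiplies two words and removes an edge. Otherwise it is an edge $e$ whose removal leaves a connected bridgeless graph. Write its word as $\mu(w)I+w^\circ$. The scalar part contracts $e$, which preserves balance. For the other part, fix the label $i$ of the tail of $e$. Then $e$ acts as a diagonal matrix at its head, of norm $\max_j|w^\circ_{ij}|$. Its contribution to $\mathcal S/N$ is at most $CN^{-1}\sum_i\max_j|w^\circ_{ij}|$, which tends to zero by (2). This proves the claim.

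Since $\bar A_{ij}=(A^*)_{ji}$, $\langle P\rangle$ is a linear combination of normalized sums over directed trees. Their edges carry $B$ or $B^*$. Each vertex carries a bounded function of $a$ times $\xi^{\rm in-out}$, where the exponent is its in-degree minus its out-degree.

Expand the expectation of the vertex weights in classical cumulants. By independence, each partition identifies the labels within its blocks. By rotation invariance of $\xi_i$, a block contributes only if its exponents sum to zero. The quotient graphs are therefore balanced, and the claim applies. In the variance only partitions joining the two trees remain, and these contribute $O(N)/N^2$. ∎

**Revealing $U$.** We use the conditioning method [8,9]. Write $y\approx y'$ if $\|y-y'\|\to0$ in probability. We keep asymptotically orthonormal lists $(e_j)$ and $(e_j')$ with $Ue_j'=e_j$. Given the past, $U$ is Haar subject to these constraints. Up to $\approx$, each $e_j$ is an entrywise function of $(a,g_1,g_2,\dots)$, and each $e_j'$ is a sum of polynomials in $B$ applied to $g_1',g_2',\dots$. Here the $g_l,g_l'$ are independent standard complex Gaussian vectors.

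To apply $U^*$ to a square-integrable function $y$ of $(a,g)$, let $k_j=\lim\langle\bar e_jy\rangle$ and $k=\lim\|y-\sum k_je_j\|$. If $k=0$, then $U^*y\approx\sum k_je'_j$. Otherwise append $(y-\sum k_je_j)/k$ and its image to the lists. Up to $o(1)$, that image is uniform on a sphere of bounded codimension. It is therefore $\approx$ a fresh Gaussian vector.

We apply $U$ by the same rule with the lists exchanged. The required inner products converge, to zero for distinct $g_l'$ and to values of $\mu$ otherwise.

Call a vector, defined by one formula in both models, *admissible* if for each $\eta>0$ some polynomial vector is w.h.p. within $\eta$ of it in both. By Lemma 1, its mean and norm have the same deterministic limits in the original and Haar models.

**Lemma 2.** *Admissible vectors are closed under multiplication by $A$ and under entrywise Lipschitz functions of several vectors.*

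*Proof.* The first assertion follows from $\|A\|\le L$. For the second it suffices to treat $\psi(P_1,\dots,P_n)$, with $\psi$ Lipschitz and the $P_j$ polynomial vectors.

Compute the $P_j$ in the Haar model by revealing $U$. By induction, each $P_j$ is $\approx$ a polynomial in $g,\bar g$ and bounded functions of $a$, and each $g_l$ is $\approx$ a polynomial vector $\tilde g_l$. Products preserve $\approx$ here, because all empirical moments are bounded in probability by Lemma 1.

Thus the $\tilde g_l$ have the limiting moments of Gaussians independent of $a$, and the $P_j$ are $\approx$ polynomials in them. These are statements about means of polynomial vectors, so they hold in the original model too. The limit law of $\tilde g$ and finitely many bounded functions of $a$ is determined by its moments, and polynomials are dense in its $L^2$ space. Approximating $\psi(P_1,\dots,P_n)$ in that space proves the lemma. ∎

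### 3. A contracting comparison system

Put $x=\phi-\theta-\Theta_1$ and $M=\langle e^{ix}\rangle$, where $\dot\Theta_1=\operatorname{Im}(e^{i\beta}M)$ and $\Theta_1(0)=0$. Then

$$
\dot x=\omega+f(x,M,h),\qquad f=\operatorname{Im}\big[(e^{-ix}-1)e^{i\beta}M+e^{-ix}h\big],
$$

where $\|h-Ae^{ix}\|\le\|E\|$.

Write $f=-\kappa x+\operatorname{Im}h+\mathcal N$ and $e^{ix}=1+ix+Q$. Both remainders vanish to second order at $(x,M,h)=(0,1,0)$, and $\mathcal N=0$ when $x=0$. Multiply them by smooth cutoffs at scale $r$. They become $Cr$-Lipschitz and are unchanged where $|x|,|M-1|,|h|\le r$. Call the resulting versions of $f$ and $e^{ix}$ by the names $\hat f$ and $S(x)$. The comparison system is

$$
\dot{\hat x}=F(\hat x):=\hat\omega+\hat f\big(\hat x,\langle S(\hat x)\rangle,AS(\hat x)\big),\qquad \hat x(0)=\hat x^0.
$$

Put $\hat h=AS(\hat x)$. The map $F$ is $C$-Lipschitz in $\|\cdot\|$. By Euler's method and Lemma 2, with averages replaced by their limits, $\hat x(t)$ and $\hat h(t)$ are admissible. By equicontinuity, the resulting limits are uniform on bounded time intervals.

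The Jacobian of $F$ is $-\kappa+\operatorname{Re}A+O(r)$, with the real part taken entrywise. Suppose that

$$
y^T(\operatorname{Re}A)y\le(\kappa-2\gamma)|y|_2^2\qquad(y\in\mathbb R^N). \tag{14}
$$

Then $F$ contracts:

$$
\big\langle(y-y')(F(y)-F(y'))\big\rangle\le-\gamma\|y-y'\|^2. \tag{15}
$$

We will use the following estimate [13]. An $N\times n$ matrix with independent isotropic sub-Gaussian rows has its singular values in

$$
\big[\sqrt N-C(\sqrt n+t),\ \sqrt N+C(\sqrt n+t)\big]\quad\text{with probability at least }1-2e^{-t^2}. \tag{16}
$$

In the Haar model, (14) holds w.h.p. Indeed, (3) gives $(B+B^*)/2\le\sqrt\varepsilon+bP$ for a projection $P$ of rank $\lceil2\varepsilon N\rceil$. The law of $UPU^*$ is that of $Z(Z^*Z)^{-1}Z^*$ with $Z$ complex Gaussian. Applying (16) to $Z$ and to $\sqrt2[\operatorname{Re}Z,\operatorname{Im}Z]$ gives $y^TUPU^*y\le(\frac12+C\sqrt\varepsilon)|y|_2^2$ for real $y$. Since $\kappa-2\gamma=b/2+\gamma$, (14) follows.

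### 4. The locked state

Let $\psi(z)=k\,(Y(z)-\chi'z)$, with $k>0$ chosen so that $v\,\mathbb E|\psi(\rho\zeta)|^2=\rho^2$. By (12),

$$
\mathbb E\,\bar\zeta\psi(\rho\zeta)=0,\qquad \mathbb E|\psi(\rho\zeta)|^2=k^2(1-|\chi'|^2\rho^2).
$$

By (6), (10) and (11), $\chi'=\chi+O(\delta^c)$ and $k=1+O(\delta^c)$. Define the admissible vectors

$$
z^0=\rho\zeta^0,\qquad z^{n+1}=\Phi(A)\psi(z^n).
$$

We claim that $z^1,z^2,\dots$ have jointly circular Gaussian limits $Z^1,Z^2,\dots$, independent of $a$, with

$$
\mathbb E\,Z^{j+1}\overline{Z^{l+1}}=v\,\mathbb E\,\psi(Z^j)\overline{\psi(Z^l)},\qquad Z^0=\rho\zeta^0. \tag{17}
$$

In particular each has variance $\rho^2$.

It suffices to prove this in the Haar model. Reveal $U$ with $\Phi(B)$ in place of $B$, and put $y^l=U^*\psi(z^l)$. Assume inductively that $z^1,\dots,z^n$ are $\approx$ scalar combinations of the $g$'s, and that $y^0,\dots,y^{n-1}$ are $\approx$ scalar combinations of the $g'$'s.

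By Gaussian regression and $\mathbb E\bar\zeta\psi=0$, each $\psi(z^l)$ with $l\le n$ is asymptotically orthogonal to $z^1,\dots,z^n$. So $y^n$ is $\approx$ a combination of the earlier $y^l$ and a fresh Gaussian. Since $\operatorname{tr}\Phi\to0$, each $\Phi(B)y^l$ is asymptotically orthogonal to each $y^j$. So $z^{n+1}=U\Phi(B)y^n$ is $\approx$ a combination of $z^1,\dots,z^n$ and a fresh Gaussian. Unitarity and $\operatorname{tr}\Phi\Phi^*\to v$ give (17).

By (17), $\mathbb E|Z^{n+1}-Z^n|^2\le C\varepsilon^2\,\mathbb E|Z^n-Z^{n-1}|^2$. Take $z=z^n$ for a large fixed $n$, and write $Y=Y(z)$. Then $\|z-\Phi(A)(Y-\chi z)\|\le C\delta^c$ w.h.p. Multiplying by $1-\chi(A-R)$ and using (9) bounds $\|z-(A-R)Y\|$. Together with (6), (11) and the Gaussian tail, this gives

$$
\|AY-z-RY\|+\|z-\Pi z\|+|\langle Y\rangle-m|\le C\delta^c. \tag{18}
$$

The definition of $X$ gives, at every site,

$$
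\hat\omega+\operatorname{Im}\big[\bar Y(e^{i\beta}m+\Pi z+RY)\big]=\tilde\Omega+\operatorname{Im}R=\Omega. \tag{19}
$$

Let $\vartheta$ be the small solution of $m\sin(\beta+\vartheta)=\Omega$, and put $x^*=\arg Y+\vartheta$. For $\mathcal U$ small, the points $(x_i^*,e^{i\vartheta}m,e^{i\vartheta}(\Pi z_i+RY_i))$ lie where the cutoffs are inactive. So (18) and (19) give

$$
\|F(x^*)\|\le C\delta^c. \tag{20}
$$

In the Haar model, (15) now yields

$$
\|\hat x(t)-x^*\|\le C(e^{-\gamma t}+\delta^c). \tag{21}
$$

By admissibility, (21) also holds w.h.p. in the original model on each bounded time interval.

Set $\Theta=\Theta_1+\vartheta$. By (18) and (19), the bound (8) follows once we show

$$
\|e^{ix(t)}-e^{ix^*}\|\le C(e^{-\gamma t}+\delta^c). \tag{22}
$$

### 5. Approach to the locked state

**Lemma 3.** *On each bounded time interval, w.h.p., $\|(|\hat h(t)|-\sigma)_+\|\le e^{-c/\varepsilon^2}$.*

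*Proof.* By admissibility we may work in the Haar model. Condition on the site data. For a fixed vector $y\ne0$, both $\|Ay\|/\|y\|$ and $\|A^*y\|/\|y\|$ tend to $\varepsilon$ in probability. In particular row $i$ of $A$ has Euclidean norm at most $2\varepsilon$ w.h.p. Also $\|AS(y(t))\|\le C\varepsilon$ along the solution $y$ of the comparison system with $A=0$. By (15), $\|\hat x-y\|\le C\varepsilon$, so $\|\hat h\|\le C\varepsilon$ w.h.p.

Vary $U$ in an anti-Hermitian direction $Z$ of Hilbert–Schmidt norm one, so that $A'=ZA-AZ$. Then $|A'S|_2\le C\sqrt N$, and (15) gives $|S'|_2\le C\sqrt N$ for the variation of $S(\hat x(t))$. Hence, w.h.p.,

$$
|\hat h_i'|=\big|(Z\hat h)_i+\big(A(S'-ZS)\big)_i\big|\le C\varepsilon\sqrt N.
$$

On the exceptional event, Gronwall's inequality gives $O(\sqrt N)$, with a constant depending on $t$.

Haar measure satisfies a logarithmic Sobolev inequality with constant $O(1/N)$. Consequently $\|g-\mathbb Eg\|_{L^q}\le C\sqrt{q/N}\,\|\nabla g\|_{L^q}$ for smooth $g$ and $q\ge2$ [14]. Thus

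$$
\|\hat h_i-\mathbb E\hat h_i\|_{L^q}\le C\varepsilon\sqrt q+o(1).
$$

To bound the mean, exchange the data at sites $i$ and $j$. By (15) this changes $\hat x$ by $O(1)$ in Euclidean norm, and so changes $\hat h_i$ by $O(\varepsilon)$ w.h.p. On the exceptional event the change is bounded uniformly in $N$. Permutation invariance gives $|\mathbb E\hat h_i-\mathbb E\hat h_j|\le C\varepsilon+o(1)$. Averaging over $j$ gives $|\mathbb E\hat h_i|\le C\varepsilon+o(1)$.

All these estimates are uniform in the data. Hence

$$
\limsup_N\mathbb E\|(|\hat h|-\sigma)_+\|^2\le\sigma^2(C\varepsilon\sqrt q/\sigma)^q.
$$

Take $q=(\sigma/eC\varepsilon)^2$. The norm has a deterministic limit, which obeys the same bound. ∎

Since the cut-off $\mathcal N$ is at most $Cr|x|$ in size,

$$
|\hat x_i(t)|\le C\sigma+C\int_0^te^{-\kappa(t-t')/2}\big(|\hat h_i(t')|-2\sigma\big)_+dt'. \tag{23}
$$

By Lemma 3, $\|(|\hat x|-r)_+\|\le C\delta^c$ and $|\langle S(\hat x)\rangle-1|\le r$.

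Let $D=\|x-\hat x\|_{O^c}$. Since $|e^{iy}-S(y)|\le C(|y|-r)_+$,

$$
\|e^{ix}-S(\hat x)\|+|M-\langle S(\hat x)\rangle|+\|h-\hat h\|\le C(D+\delta^c).
$$

Compare both vector fields with their common value at the point obtained from $(\hat x_i,\langle S(\hat x)\rangle,\hat h_i)$ by clipping $\hat x_i$ and $\hat h_i$ to modulus $r$. The field at that point is bounded, so both differences are at most $C$ times the distance to it. This gives $\dot D\le C(D+\delta^c)$, with $D(0)=0$.

Let $t_0=c_0\log(1/\delta)$ with $c_0$ small. After decreasing $c$,

$$
D(t)+\|(|h(t)|-\sigma)_+\|\le C\delta^c\qquad(0\le t\le t_0). \tag{24}
$$

With (21), this proves (22) on $[0,t_0]$, and hence part (a).

### 6. The two random models

*Proof of the Proposition.* In the Hebbian model, expand an entry of a word of length $n$ over walks that alternate between sites and patterns. The expectation vanishes unless each edge is used equally often in both directions. The factors $c_{ij}/d$ are bounded.

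The leading walks in $\mathbb Ew_{11}$ cover a tree, using each edge twice. Grouping the steps by pattern identifies these walks with the non-crossing partitions of $\{1,\dots,n\}$. Singletons are excluded because $W_{ii}=0$. Each block has weight $\alpha$ times a dilution factor. In a tree, two steps join the same pair of sites only if they form a block of size two. The factor for such a block is $\mathbb Ec_{ij}c_{ji}/d^2$ for equal letters and $1/d$ for different letters. All other factors are one.

The limiting free cumulants [15] are therefore zero in order one, $\alpha+\tau\alpha'$ for two equal letters, $\alpha+\alpha'$ for two different letters, and $\alpha$ in all higher orders.

In $\mathbb E|w_{11}|^2$ the leading pairs of walks cover trees that meet only at the root, so $\operatorname{Var}w_{11}\to0$. In $\mathbb E|w_{12}|^4$ there are at most $4n$ distinct edges. To have $4n+1$ vertices the graph would be a tree with each edge used twice. This is impossible, since all four walks would use the path from $1$ to $2$. Thus $\mathbb E|w_{12}|^4=O(N^{-2})$. Together with the norm bound below, this proves (2).

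A matrix with independent centered entries bounded by $a_1$, and with row and column variance sums at most $a_2^2$, has norm $O(a_2+a_1\sqrt{\log N})$ w.h.p. [16]. Conditionally on $\Xi$, apply this to the two triangular parts of $(c_{ij}/d-1)(\Xi\Xi^*/N)_{ij}$. Here $a_1=O(\sqrt{\log N/N})$ and $a_2\le C\varepsilon$. With (16) we get, w.h.p.,

$$
\|W-\Xi\Xi^*/N\|\le C\varepsilon,\qquad \|\Xi\|^2/N\le1+C\varepsilon. \tag{25}
$$

This proves (3).

The Gaussian model is unitarily invariant and has $\|W\|\le3\varepsilon$ w.h.p. Its limiting free cumulants are those above with $\alpha=0$ [15]. It therefore satisfies (2) and (3).

Let $\mathsf k_{j,l}$ be the free cumulant of $j$ copies of $B$ followed by $l$ copies of $B^*$. For large $\lambda$,

$$
\lambda=\frac1G+\sum_{j\ge1}\mathsf k_{j,0}G^{j-1},\qquad H=G\bar G+H\sum_{j,l\ge1}\mathsf k_{j,l}G^j\bar G^l.
$$

The first identity is the usual one for the $R$-transform. The second follows by removing the outermost block that contains both letters. It holds with independent spectral parameters in the two resolvents. Sum the geometric series, clear denominators, and continue analytically to $\operatorname{Re}\lambda>b$. This gives (5). ∎

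In both models $A$ has the law of $e^{i\beta}W$, so we identify the two. We need three more facts.

**(i)** Condition (14) holds w.h.p. In the Hebbian model, apply (16) to $\sqrt2[\operatorname{Re}\Xi,\operatorname{Im}\Xi]$ and use (25). This bounds the quadratic form by $\kappa/2+C\varepsilon$.

**(ii)** For fixed small $\eta$, w.h.p., every submatrix of $A$ formed by $\lceil\eta^2N\rceil$ rows has norm at most
$$\eta'=C\big(\varepsilon+\eta\sqrt{\log(1/\eta)}\big).$$
This follows from (25), (16) and a union bound. In the Gaussian model, (i) and (ii) follow from $\|A\|\le3\varepsilon$.

**(iii)** Fix a set $J$ of sites. Condition on the site data and on the minor of $A$ on $J^c$. In the Hebbian model condition also on all $c_{ij}$ and on the rows $\Xi_{J^c}$, and assume $\|\Xi_{J^c}\|^2\le2N$. If $y$ is supported on $J^c$ and determined by this information, then

$$
\mathbb P\big(\|Ay\|_J>t\big)\le C^{|J|}\exp\big(-cNt^2/\|y\|^2\big). \tag{26}
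$$

Indeed, let $q$ be a Euclidean unit vector supported on $J$. Then $q^*Ay$ is linear in the independent entries of $\Xi_J$, and the squared moduli of its coefficients sum to at most $2\|y\|^2/d^2$. Hoeffding's inequality and a net for $q$ give (26). In the Gaussian model, the block $A_{J,J^c}$ has independent entries and is independent of the minor.

### 7. Persistence

We now prove part (b). We treat the escaped oscillators as an arbitrary input and show that no such input can disturb many of the others.

Take $\eta=\delta^{c_1}$, with $c_1$ so small that $\sqrt p$, $e^{-\gamma t_0}$ and the right side of (24) are at most $\eta/4$. Put $T=\eta^{-1/8}$ and $k=\lceil\eta^2N\rceil$.

**A bound for all inputs.** Let $\Lambda$ and $J$ be sets of sites with $|\Lambda|\le\eta^{7/4}N$ and $|J|=k$. An *input* $u$ assigns to each site of $\Lambda$ a function on $[0,t_0]$. This function is constant on consecutive intervals of length $\eta$ and takes values in a fixed $\eta$-net of the unit circle, of size $O(1/\eta)$.

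On $I=(\Lambda\cup J)^c$ solve

$$
\dot y=\hat\omega+\hat f\big(y,\langle\mathsf s\rangle,A\mathsf s\big),\qquad y(0)=0,\qquad
\mathsf s=\begin{cases}S(y)&\text{on }I,\\ u&\text{on }\Lambda\setminus J,\\ 0&\text{on }J.\end{cases} \tag{27}
$$

Let $\mathsf s^u$ be the value of $\mathsf s$ at time $t_0$. It depends on $A$ only through the minor on $J^c$. If that minor satisfies (14) and has norm at most $L$, then (27) contracts at rate $\gamma$. For any two inputs we then have

$$
\|\mathsf s^u-\mathsf s^{u'}\|^2\le C\eta^{7/4}.
$$

Under these conditions on the minor and the condition on $\Xi_{J^c}$, (26) shows that

$$
\|A(\mathsf s^u-\mathsf s^{u'})\|_J\le\sigma\eta/2 \tag{28}
$$

fails with conditional probability at most $C^k\exp(-cN\eta^{1/4})$. The conditions hold for all $J$ at once w.h.p., because they follow from the corresponding bounds on $A$ and $\Xi$.

The number of choices of $(\Lambda,J,u,u')$ is at most $\exp(CN\eta^{3/4}\log^2(1/\eta))$. Hence, w.h.p., (28) holds for all of them.

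**Application to the trajectory.** Put

$$
\mathcal E(t)=\|(|h(t)|-2\sigma)_+\|,\qquad \Lambda(t)=O\cup\Big\{i:\max_{t'\le t}|x_i(t')|\ge r/2\Big\}.
$$

Suppose that $\mathcal E\le\eta$ on $[0,t]$, where $t\le T$. As long as $|\Lambda|\le rN/4$ we have $|M-1|\le r$. On sites outside $\Lambda$ it follows that

$$
|f-\hat f|\le C(|h_i|-r)_+. \tag{29}
$$

So (23) holds for $(x_i,h_i)$ until site $i$ enters $\Lambda$. By the Cauchy–Schwarz inequality, entry requires $\int_0^t(|h_i|-2\sigma)_+^2\ge c$. Summing over sites gives

$$
|\Lambda(t)|/N\le p+o(1)+CT\eta^2\le\eta^{7/4}. \tag{30}
$$

In particular, the level $rN/4$ is never reached.

Now suppose that $\mathcal E$ first reaches $\eta$ at a time $t\le T$. By (24), $t>t_0$. Take $\Lambda=\Lambda(t)$ and any $J$ of size $k$. Let $u$ and $u'$ be discretizations of $e^{ix}$ on $\Lambda$ over the windows $[t-t_0,t]$ and $[0,t_0]$.

In each window, the restriction of $x$ to $I$ solves the differential equation in (27) up to a forcing of norm $C\eta$. The forcing has five sources:

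- The omitted sites $J$ contribute $C\sqrt{k/N}$.
- The outliers contribute $C\sqrt p+o(1)$.
- Discretization contributes $C\eta$, since $\|\dot x\|_{O^c}\le C$.
- The cutoff contributes $C\mathcal E$, by (29).
- The matrix $E$ contributes $o(1)$.

The initial discrepancy is reduced by the factor $e^{-\gamma t_0}\le\eta$. Contraction therefore gives

$$
\|e^{ix(t)}-\mathsf s^u\|+\|e^{ix(t_0)}-\mathsf s^{u'}\|\le C\eta.
$$

By (ii) and (28),

$$
\|h(t)-h(t_0)\|_J\le\sigma\eta/2+C\eta'\eta+o(1)\le\sigma\eta,
$$

because $\eta'\to0$ as $\varepsilon\to0$.

This holds for every $J$ of size $k$. So fewer than $k$ sites have $|h_i(t)-h_i(t_0)|>\sigma$, and we may choose $J$ to contain them all. With (24) we obtain $\mathcal E(t)\le\sigma\eta+\eta/4<\eta$, a contradiction. Hence $\mathcal E\le\eta$ and (30) hold on all of $[0,T]$.

Finally, let $\tilde x(t)$ equal $x(t)$ off $\Lambda(T)$ and $x^*$ on $\Lambda(T)$. By (29) and (30),

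$$
\|\dot{\tilde x}-F(\tilde x)\|_{\Lambda(T)^c}\le C\eta^{7/8}.
$$

Since $\tilde x-x^*$ vanishes on $\Lambda(T)$, (15) and (20) give

$$
\|\tilde x(t)-x^*\|\le C\big(e^{-\gamma t}+\eta^{7/8}+\delta^c\big)\qquad(0\le t\le T).
$$

With (30), this is (22) on $[0,T]$. Part (b) follows. ∎
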